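# Sparse factors do not help low-degree estimators in matrix compressed sensing beyond rank $\sqrt M$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an $M\times M$ matrix $UV^\top$ of rank $R$ from linear measurements, when the factors have i.i.d. Bernoulli–Gauss entries of fixed density. The replica analysis of Schülke, Schniter and Zdeborová predicts a phase diagram that does not depend on $R$, in which sparsity saves efficient algorithms up to half of the measurements. We prove that, once $R\gg\sqrt M$, this saving disappears for all estimators that are polynomials of degree at most $(R/\sqrt M)^c$ in the measurements. For $\sqrt M\ll R\ll M$, Gaussian measurements and any fixed positive noise, they cannot beat the error predicted for dense Gaussian factors. For $\sqrt M\ll R\le M/3$ and no noise, they need $(1-o(1))R(2M-R)$ Gaussian measurements to reach vanishing error. In contrast, for $R\le M^{1/2-\varepsilon}$ a polynomial-time algorithm reaches any prescribed error from $(1+\varepsilon)MR$ noiseless Gaussian measurements, provided the density is small enough. The lower bounds follow from an equivalence theorem: above rank $\sqrt M$, low-degree polynomials cannot tell the sparse factors from Gaussian factors with a small independent perturbation.

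## I. Introduction

A signal with two kinds of structure should be recoverable from fewer measurements than a signal with only one. Matrix compressed sensing with sparse factors is a basic example: the unknown matrix has low rank, and only a fraction $\rho$ of the entries of its factors are nonzero.

Schülke, Schniter and Zdeborová [1] computed the phase diagram of this problem with the replica method and compared it with the P-BiG-AMP algorithm [2]. Let $\alpha$ be the number of measurements per entry of the factors. In their noiseless diagram, recovery is possible for $\alpha>\rho$. It is easy above a line that runs from $\alpha=1$ for dense factors down to $\alpha=1/2$ for very sparse ones. They state that the analysis is the same for every rank, finite or growing, and they test it at rank one.

It has since been understood that this analysis fails when $R$ is proportional to $M$, already for Gaussian factors [3]. The correct Bayes-optimal formulas in that regime are proved in [4] for rotationally invariant priors. For $R\ll M$, work on matrix factorization suggests that the rank-one formulas remain valid at the information-theoretic level [5].

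In the present paper we show that, for low-degree estimators, the algorithmic part of the diagram breaks down much earlier, at $R\approx\sqrt M$. The product $UV^\top$ does not change when both factors are multiplied by the same rotation of $\mathbb R^R$, and sparsity is visible only in the right basis. Finding this basis is a problem of independent component analysis with about $M$ samples in dimension $R$. Auddy and Yuan [6] showed that low-degree estimation of a mixing matrix needs about $R^2$ samples, and gave a matching algorithm. This suggests where the transition lies, but it does not bound the error in sensing, since an estimator might profit from sparsity without finding the basis. We rule this out by constructing a nearly Gaussian model with the same low-degree behavior as the sparse one.

Low-degree polynomials are a standard model of efficient estimation [7]. In rank-one matrix estimation they are known to match approximate message passing [8, 9]. The closest prediction to our results is the conjecture of Semerjian [10] that the law of the factors is irrelevant for matrix denoising when $R$ is proportional to $M$. Our results concern sensing and reach down to rank $\sqrt M$.

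### A. Definition of the problem

**1. The probabilistic model.** We take the setting of the case study of [1], rescaled to unit variance. The entries of $U,V\in\mathbb R^{M\times R}$ are i.i.d. with law
$$\mu_\rho=(1-\rho)\delta_0+\rho\,\mathcal N(0,1/\rho),$$
where $\rho\in(0,1]$ is fixed. The signal and the measurements are
$$x=\frac{UV^\top}{M\sqrt R},\qquad y_l=\langle A_l,x\rangle+\sqrt\Delta\,\xi_l,\quad l=1,\dots,L .$$
The $\xi_l$ are i.i.d. standard normal, and $x$, $\xi$ and $A=(A_l)$ are independent. The operator is *Gaussian* if the $A_l$ have i.i.d. standard normal entries. We write
$$n=2M,\qquad N=2MR,\qquad d=R(2M-R).$$
Here $d$ is the dimension of the set of rank-$R$ matrices. Measurement rate $\alpha$ means $L=\lfloor\alpha N\rfloor$. All limits are taken as $M\to\infty$.

**2. Measures of recovery.** We use $\mathrm{MSE}=\mathbb E\|\hat x-x\|^2$, with the Frobenius norm. The estimator $\hat x=0$ has $\mathrm{MSE}=1$.

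An estimator is *low-degree* if its entries are polynomials in $y$ of degree at most $(R/\sqrt M)^c$, where $c$ is the constant of Theorem 1. The coefficients may depend arbitrarily on $A$ and on independent randomness. For $R\ge M^{1/2+\varepsilon}$ this allows degree $M^{c\varepsilon}$.

### B. Main results

**Theorem 1 (equivalence to nearly Gaussian factors).** *There is an absolute constant $c>0$ with the following property. Fix $\rho\in(0,1]$ and $\eta\in(0,1)$, and let $R/\sqrt M\to\infty$. There is a random $n\times R$ matrix $\Xi$ such that, with $G$ standard Gaussian and independent of $\Xi$, the signal*
$$x'=\frac{U'V'^\top}{M\sqrt R},\qquad \binom{U'}{V'}=\sqrt{1-\eta}\;G+\Xi,$$
*satisfies $\mathbb E f(x')^2=(1+o(1))\,\mathbb E f(x)^2$, uniformly over all polynomials $f$ of degree at most $(R/\sqrt M)^c$.*

Any information-theoretic lower bound for $x'$ therefore becomes a low-degree lower bound for $x$. We derive two consequences.

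**Theorem 2 (error at every rate).** *Fix $\rho\in(0,1]$, $\alpha>0$ and $\Delta>0$. Let the operator be Gaussian and $\sqrt M\ll R\ll M$. Every low-degree estimator satisfies*
$$\liminf\mathrm{MSE}\ge1-m_*^2,\qquad m_*=\max\Big\{0,\ \alpha-\sqrt{(1-\alpha)^2+\Delta}\Big\}.$$

The bound does not depend on $\rho$. It is exactly the value given by the state evolution of [1] at $\rho=1$. As $\Delta\to0$, it tends to $1$ for $\alpha\le1/2$ and to $4\alpha(1-\alpha)$ for $1/2\le\alpha\le1$.

**Theorem 3 (no noise, and arbitrary operators).** *There is an absolute constant $C$ with the following property. Fix $\rho\in(0,1]$ and let $\sqrt M\ll R\le M/3$. For large $M$, every low-degree estimator satisfies the following.*

*(a) If the operator is Gaussian, $\Delta=0$ and $L\le(1-\varepsilon)d$ for a fixed $\varepsilon\in(0,1)$, then $\mathrm{MSE}\ge e^{-C/\varepsilon}$.*

*(b) For any operator with $\mathbb E\sum_l\|A_l\|^2\le LM^2$, if $0<\Delta\le1$ and $L\le d$, then $\mathrm{MSE}\ge\Delta^{L/d}/C$.*

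Part (a) removes the whole part of the predicted easy phase that is due to sparsity. Numerically, about $d$ measurements already suffice for algorithms that use only the rank [11]. Part (b) contrasts with vector compressed sensing, where spatially coupled operators allow efficient recovery with error $O(\Delta)$ at every rate above $\rho$ [12].

Below rank $\sqrt M$, sparsity can be used.

**Theorem 4 (small rank).** *Fix $\varepsilon>0$, $\rho\in(0,1)$, $\Delta\ge0$ and $\alpha>(1+\Delta)/2$. Let the operator be Gaussian and $R\le M^{1/2-\varepsilon}$. Put $q=1-(1+\Delta)/(2\alpha)$. For independent $u\sim\mu_\rho$ and $g\sim\mathcal N(0,1)$, put*
$$\omega=\sqrt q\,u+\sqrt{1-q}\,g,\qquad f_\rho(\omega)=\mathbb E[u\mid\omega],\qquad m_\rho=\mathbb E f_\rho(\omega)^2 .$$
*Algorithm 1 runs in polynomial time and has $\mathrm{MSE}\to1-m_\rho^2$. Moreover $m_\rho\to1$ as $\rho\to0$.*

### C. Notations

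The norm $\|\cdot\|$ is Euclidean for vectors, matrices and tensors. Matrix error terms $O(\cdot)$ and $O_P(\cdot)$ refer to the operator norm $\|\cdot\|_{\rm op}$. The density of $\mathcal N(0,vI)$ is $\varphi_v$. Absolute constants $C$ may change from line to line.

For a polynomial $F(t)=\sum_k\langle F_k,t^{\otimes k}\rangle$ on $\mathbb R^{n\times R}$, with symmetric tensors $F_k$, set $|F|_z=\sum_kz^k\|F_k\|$. Symmetrization does not increase norms, so $|FF'|_z\le|F|_z|F'|_z$.

For a random matrix $W$ with finite moments, $\Psi_W(t)$ is the formal series $\log\mathbb Ee^{\langle t,W\rangle}$ truncated at degree $K$. The integer $K$ is chosen below.

## II. Algorithm

The algorithm estimates the two singular subspaces, finds the sparse basis inside them, and denoises in that basis. Step 2 uses the eigenmatrices of the fourth cumulant, as in [13]. Theorem 4 is proved in Appendix D.

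**Algorithm 1.**

1. Form $Y=\sum_ly_lA_l/(\|y\|\sqrt M)$. Let $\hat U,\hat V$ contain its top $R$ left and right singular vectors.
2. Let $w_1,\dots,w_M$ be the rows of $\sqrt M\hat U$. Form the empirical covariance of the matrices $w_iw_i^\top$, an operator on symmetric $R\times R$ matrices. Let $\hat\Pi$ project onto its top $R$ eigenvectors.
3. Draw $J=\lceil3\log_2M\rceil$ independent standard Gaussian elements $\Gamma_j$ of the space of symmetric matrices. Let $P_{j,+}$ project onto the positive eigenspace of $\hat\Pi\Gamma_j$, and put $P_{j,-}=I-P_{j,+}$.
4. Among the products $K_b=P_{1,b_1}\cdots P_{J,b_J}$, $b\in\{+,-\}^J$, keep the $R$ of largest operator norm. Their top left singular vectors are the columns of $\hat O$.
5. Apply $f_\rho$ entrywise to $\sqrt M\hat U\hat O$ and $\sqrt M\hat V\hat O$, and clip the singular values at $2\sqrt M$. Call the results $\check U,\check V$. Output $\check U\check V^\top/(M\sqrt R)$.

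## III. Asymptotic analysis

In this section we prove Theorem 1. Stack $U$ and $V$ into $W^\circ\in\mathbb R^{n\times R}$. Let $W=W^\circ O$, where $O$ is an independent Haar orthogonal matrix. The signal $x$ is the same quadratic function of $W$ as of $W^\circ$. Throughout, $\theta=\sqrt n/R\le1$.

The cumulants of $W$ are not small, so we cannot compare $W$ with a Gaussian matrix directly. We show instead that their large part can be carried by a random matrix of arbitrarily small variance.

### A. Cumulants of the rotated factors

A *diagram* $\gamma=(\sigma,p)$ of order $k=k(\gamma)$ consists of a partition $\sigma$ of $\{1,\dots,k\}$ into blocks of even size and a pairing $p$ of the same set. The $k$ points are its *legs*. The diagram is *connected* if the join $\sigma\vee p$ has one block.

The tensor $T_\gamma$ is indexed by $((i_1,j_1),\dots,(i_k,j_k))$. Its entry is $n^{-|\sigma|/2}R^{-k/4}$ if $i$ is constant on the blocks of $\sigma$ and $j$ is constant on the pairs of $p$, and zero otherwise. Thus $\|T_\gamma\|=1$. We write $T_\gamma(t)=\langle T_\gamma,t^{\otimes k}\rangle$.

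**Lemma 1.** *If $K^2\le R$, then*
$$\Psi_W(t)=\tfrac12\|t\|^2+\sum_{4\le k(\gamma)\le K}b^\rho_\gamma\,T_\gamma(t).$$
*With $B=B(\rho)$, the coefficients of each order $k$ satisfy*
$$\sum_{\gamma\ \rm connected}|b^\rho_\gamma|\le(BK)^{Ck}\sqrt n\,\theta^{(k-4)/4},\qquad\sum_{\gamma\ \rm disconnected}|b^\rho_\gamma|\le(BK)^{Ck}\theta^{k/4}.$$
*Those of order four depend on $\rho$ only through a factor $\kappa_4=3(1/\rho-1)$.*

The proof is in Appendix A. Only the connected diagrams carry the large factor $\sqrt n$.

### B. From cumulants to polynomials

Cumulant expansions are used for low-degree bounds in [7], and to compare two planted models in [14]. We need a multiplicative comparison of second moments that requires no added noise.

**Lemma 2.** *Let $K=2D$ and $z=2D^{3/2}$. Let $W'$ have finite moments, and put $\beta=|\Psi_{W'}-\Psi_W|_z$. Every polynomial $f$ of degree at most $D$ satisfies*
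$$|\mathbb Ef(W')^2-\mathbb Ef(W)^2|\le(e^\beta-1)\,\mathbb Ef(W)^2 .$$

*Proof.* Write a polynomial in one variable as $h(u)=\sum_{j\le D}a_jH_j(\sqrt\rho\,u)$, with orthonormal Hermite polynomials $H_j$. Since $H_j'=\sqrt jH_{j-1}$ and $|H_j(0)|\le1$, both $h'(0)^2$ and $\mathbb E_{\mathcal N(0,1/\rho)}h'^2$ are at most $\rho D^2\sum_{j\ge1}a_j^2$. Also $\mathrm{Var}_{\mu_\rho}h\ge\rho\sum_{j\ge1}a_j^2$. Hence $\mathbb E_{\mu_\rho}h'^2\le D^2\,\mathrm{Var}_{\mu_\rho}h$.

Condition on $O$ and apply this to each entry of $W^\circ$. Every component of the Efron–Stein decomposition of $f(W^\circ O)$ involves at most $D$ entries, and rotation preserves the norm of the gradient. So $\mathbb E\|\nabla f(W)\|^2\le D^3\,\mathbb Ef(W)^2$. Iterating, and using the Leibniz rule and Cauchy–Schwarz, gives
$$\mathbb E\|\nabla^k(f^2)(W)\|\le z^k\,\mathbb Ef(W)^2 .$$
Consequently $|\mathbb E[F(\nabla)f^2](W)|\le|F|_z\,\mathbb Ef(W)^2$ for every $F$.

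For a polynomial $h$ of degree at most $K$ we have $\mathbb Eh(W)=[e^{\Psi_W(\nabla)}h](0)$, and likewise for $W'$. Therefore
$$\mathbb Eh(W')=\mathbb E\big[e^{(\Psi_{W'}-\Psi_W)(\nabla)}h\big](W).$$
Take $h=f^2$ and use $|e^F-1|_z\le e^{|F|_z}-1$. ∎

### C. Realizing connected cumulants

**Lemma 3.** *Let $\zeta>0$ with $K^4\zeta^2\le1/4$. Let $(b_\gamma)$ be real numbers indexed by connected diagrams of order at most $K$, with $\sum|b_\gamma|\zeta^{-k(\gamma)}\le\sqrt n/2$. There is a random matrix $\Gamma'$ with finite moments such that*
$$\Psi_{\Gamma'}(t)=\tfrac12\|t\|^2+\sum_\gamma b_\gamma T_\gamma(t)+\mathcal E(t),\qquad|\mathcal E|_{1/\zeta}\le\tfrac12 .$$

*Proof.* **Step 1: a polynomial change of variables.** Let $\Gamma$ be standard Gaussian. For coefficients $(\beta_\gamma)$ on the same index set, define
$$\Gamma'=\Gamma+h(\Gamma),\qquad\langle t,h(\Gamma)\rangle=\sum_\gamma\beta_\gamma\big\langle T_\gamma,\ t\otimes{:}\Gamma^{\otimes(k(\gamma)-1)}{:}\big\rangle,$$
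where colons denote Wick products. A Gaussian shift gives, as formal series,
$$\log\mathbb Ee^{\langle t,\Gamma'\rangle}=\tfrac12\|t\|^2+\sum_{m\ge1}\frac1{m!}\,\mathrm{Cum}_m\big(\langle t,h(\Gamma+t)\rangle\big).$$
The term $m=1$ is $\sum\beta_\gamma T_\gamma(t)$.

By the diagram formula for Wick products [15], the $m$-th cumulant is a sum over *networks*. A network consists of tensors $T_{\gamma_1},\dots,T_{\gamma_m}$ and a partial matching of their legs. Matched legs belong to different tensors, the matching connects all $m$ tensors, and the first leg of each tensor is free. Matched legs are contracted, free legs carry $t$, and the coefficient is $\prod_a\beta_{\gamma_a}$.

Contracting Kronecker deltas gives Kronecker deltas, and blocks stay even because legs are removed from them in pairs. So, once its free legs are ordered in a fixed way, a network equals $wT_{\gamma'}$ for some $w>0$ and some diagram $\gamma'$.

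**Step 2: the size of a network.** We claim that
$$w\le n^{-(m-1)/2},\qquad\text{and}\qquad w\le n^{-m/2}\ \text{ if $\gamma'$ is disconnected}.\tag{1}$$

Split the legs of a connected diagram into two nonempty sets, and view $T_\gamma$ as a linear map from one set to the other. If the split cuts $a$ blocks and $a'$ pairs, the operator norm is $n^{-a/2}R^{-a'/2}$. If $a=0$, both sets have even size, so $a'$ is even, and $a'\ge2$ by connectivity. Since $R\ge\sqrt n$, the norm is always at most $n^{-1/2}$.

Order the tensors so that each one after the first is matched to an earlier one. Start from the first, which has norm one. Apply each later tensor as a map from its legs matched to earlier tensors to its other legs. Both sets are nonempty, so the first bound follows.

If $\gamma'$ is disconnected, write $T_{\gamma'}=S_1\otimes S_2$ with unit tensors on two nonempty sets of legs. Then $w$ is the contraction of the network with $S_1$ and $S_2$. Consider the contraction graph on these $m+2$ tensors, with an extra edge $S_1S_2$. Removing one of the $m$ tensors leaves it connected, because each of the others is adjacent to $S_1$ or $S_2$. Removing $S_1$ or $S_2$ leaves it connected, because the network is connected.

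The graph is thus 2-connected. By the $st$-numbering theorem [16], it has an ordering that begins at $S_1$, ends at $S_2$, and gives every other vertex both an earlier and a later neighbor. Applying the $m$ tensors in this order to $S_1$, and pairing with $S_2$, proves the second bound. A similar reading of a graph as a product of operators appears in [17].

**Step 3: a fixed point.** Put $\|\beta\|_\zeta=n^{-1/2}\sum|\beta_\gamma|\zeta^{-k(\gamma)}$, and suppose $\|\beta\|_\zeta\le1$. Only networks with at most $K$ free legs matter. They have $m\le K$, and so at most $K^2$ legs in total. For given tensors there are at most $K^{4r}$ matchings with $r$ pairs. Moreover $r\ge m-1$ and $k(\gamma')=\sum_ak(\gamma_a)-2r$.

Let $\mathcal F(\beta)$ collect the coefficients of the networks with $m\ge2$ and connected $\gamma'$. Let $\mathcal E$ be the total contribution of those with disconnected $\gamma'$. By (1), both $\|\mathcal F(\beta)\|_\zeta$ and $|\mathcal E|_{1/\zeta}$ are at most
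$$\sum_{m\ge2}\ \sum_{r\ge m-1}(K^4\zeta^2)^r\le\frac49 .$$
The continuous map $\beta\mapsto b-\mathcal F(\beta)$ therefore sends the unit ball into itself. By Brouwer's theorem it has a fixed point, for which $\beta+\mathcal F(\beta)=b$. ∎

### D. Equivalence to nearly Gaussian factors

*Proof of Theorem 1.* Let $D=2\lfloor(R/\sqrt M)^c\rfloor$, which bounds the degree of $f$ as a polynomial in $W$. Put $K=2D$, $z=2D^{3/2}$, $\zeta=\theta^{1/24}$ and $a=\sqrt{\eta/2}$. If $c$ is a small enough absolute constant, then eventually $K^2\le R$, and $K^4\zeta^2$, $z\zeta$ and $z(B'K)^C\zeta$ tend to zero for every fixed $B'$.

Define $\rho'$ by $a^4(1/\rho'-1)=1/\rho-1$. Let $\Lambda$ be distributed like $W$, but with density $\rho'$. For connected diagrams put
$$b_\gamma=a^{-k(\gamma)}b^\rho_\gamma-b^{\rho'}_\gamma .$$
These vanish at order four. For $k\ge6$ we have $(k-4)/4\ge k/12$, so Lemma 1 gives, with $B'=B'(\rho,\eta)$,
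$$\sum|b_\gamma|\zeta^{-k(\gamma)}\le\sqrt n\sum_{k\ge6}\big((B'K)^C\zeta\big)^k=o(\sqrt n).$$

Let $\Gamma'$ be given by Lemma 3. With $G,\Lambda,\Gamma'$ independent, set
$$\Xi=a\Lambda+a\Gamma',\qquad W'=\sqrt{1-\eta}\,G+\Xi .$$
Cumulants of independent matrices add, so the quadratic and connected terms cancel in $\Psi_{W'}-\Psi_W$. What remains is $\mathcal E(at)$ and the disconnected terms of Lemma 1. As $\mathcal E$ has no constant term,
$$|\Psi_{W'}-\Psi_W|_z\le z\zeta+2\sum_{k\ge4}\big(z(B'K)^C\theta^{1/4}\big)^k\to0 .$$
Lemma 2 completes the proof. ∎

## IV. Phases and phase transitions

For fixed $A$, $\xi$ and auxiliary randomness, each entry of $\hat x-x$ is a low-degree polynomial in $x$. Applying Theorem 1 and integrating gives
$$\mathrm{MSE}\ge(1-o(1))\,\mathrm{MSE}',\tag{2}$$
where $\mathrm{MSE}'$ is the error of the same estimator when the signal is $x'$. It remains to bound $\mathrm{MSE}'$ from below.

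### A. Bayes-optimal analysis of the dense model

In this subsection and the next, the operator is Gaussian, $\Delta>0$ and $R=o(M)$. Let $x_0=\tilde U\tilde V^\top/\sqrt R$, where $\tilde U,\tilde V$ are independent uniform orthonormal $R$-frames. Put
$$v_0(s)=1-\Big(1-\frac1{2s}\Big)_+^2,\qquad\psi(r)=\tfrac12\big(\Delta r-1-\log(\Delta r)\big).$$

**Lemma 4.** *For the signal $x_0$ measured at rate $\alpha$,*
$$\frac1NI(x_0;y\mid A)\to\Phi(\alpha):=\min_{\frac1{1+\Delta}\le r\le\frac1\Delta}\Big\{\frac12\int_0^{\alpha r}v_0(s)\,ds+\alpha\psi(r)\Big\}.$$
*Moreover $\Phi'(\alpha)=\frac12\log\big(1+(1-m_*^2)/\Delta\big)$.*

*Proof.* We combine the information increments of [18] with the adaptive interpolation of [19]. Suppose we observe $l$ measurements together with $\sqrt{sN}x_0+Z$, where $Z$ is standard Gaussian. Let $I(l,s)$ be the mutual information given $A$, and $v(l,s)$ the minimal mean squared error. The I-MMSE relation [20] gives $\partial_sI=Nv/2$. Since Gaussians maximize entropy,
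$$I(l+1,s)-I(l,s)\le\tfrac12\log\big(1+v(l,s)/\Delta\big).\tag{3}$$
Appendix B shows that $v(0,s)\to v_0(s)$. Appendix C shows that the gap in (3), integrated in $s$ over any compact subset of $(0,\infty)$, tends to zero uniformly in $l\le L$.

The right side of (3) equals $\min_r\{\psi(r)+rv/2\}$, attained at $r=1/(\Delta+v)$. Replacing $rv(l,s)/2$ by $I(l,s+r/N)-I(l,s)$ costs at most $[v(l,s)-v(l,s+1/(N\Delta))]/(2\Delta)$, whose integral in $s$ is $O(1/N)$. So, up to errors with vanishing integral,
$$I(l+1,s)\le I(l,s+r/N)+\psi(r)$$
for every $r\in[1/(1+\Delta),1/\Delta]$, with equality for $r=1/(\Delta+v(l,s))$.

Iterate this from $l=L-1$ down to $0$, starting with $s$ uniform on $[a,2a]$. Use either a constant $r$ or the choice that gives equality. In both cases $r$ is nondecreasing in $s$. Hence $s$ keeps a density at most $1/a$ and stays in a fixed compact subset of $(0,\infty)$, and the errors sum to $o(N)$ on average. Constant $r$ gives the upper bound. The other choice gives the lower bound, by convexity of $\psi$. Since $I/N$ is Lipschitz in $s$, we may then let $a\to0$.

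The function $r(\Delta+v_0(\alpha r))$ is strictly increasing, so the minimizer $r_*$ is the unique solution of $1/r=\Delta+v_0(\alpha r)$. With $m=(1-1/(2\alpha r_*))_+$ this reads
$$m=\Big(1-\frac{\Delta+1-m^2}{2\alpha}\Big)_+,$$
whose solution in $[0,1)$ is $m_*$. Finally $\Phi'(\alpha)=r_*v_0(\alpha r_*)/2+\psi(r_*)=-\frac12\log(\Delta r_*)$. ∎

### B. The error at every measurement rate

*Proof of Theorem 2.* Let $x_G$ be the signal built from $G$, and build $x_0$ from the polar factors of the two halves of $G$. Since $R=o(M)$, we have $\mathbb E\|x_G-x_0\|^2\to0$. Independence gives $\mathbb E\langle x',x_G\rangle=1-\eta$, and Theorem 1 gives $\mathbb E\|x'\|^2\to1$. Hence $\mathbb E\|x'-x_0\|^2\to2\eta$.

We next use the continuity of entropy, as in [21]. Let $y^1,y^2$ be $l$ measurements of these two signals, in either order, with the same $A$ and $\xi$. Let $p$ be the density of $y^1$ given $A$. The Hessian of $-\log p$ is at most $I/\Delta$, and $\mathbb E\|\nabla\log p(y^1)\|^2\le l/\Delta$. Also $\mathbb E\|y^1-y^2\|^2=l(2\eta+o(1))$. Taylor's formula then bounds the differential entropy:
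$$h(y^2\mid A)\le-\mathbb E\log p(y^2)\le h(y^1\mid A)+l\big(\sqrt{2\eta/\Delta}+\eta/\Delta+o(1)\big).$$
So at any fixed rate the mutual informations of the two models, divided by $N$, differ by $O(\sqrt\eta)+o(1)$.

Inequality (3) holds for any prior, and the minimal error decreases with $l$. Summing it for $x'$ between the rates $\alpha$ and $\alpha'>\alpha$, and using Lemma 4, gives
$$\tfrac12\log\Big(1+\frac{\liminf\mathrm{MSE}'}\Delta\Big)\ge\frac{\Phi(\alpha')-\Phi(\alpha)-O(\sqrt\eta)}{\alpha'-\alpha}.$$
Apply (2), then let $\eta\to0$, and then let $\alpha'\to\alpha$. ∎

### C. The noiseless threshold and designed operators

*Proof of Theorem 3.* Take $\eta=1/2$. Project $U'$ onto an $(M-R)$-dimensional subspace orthogonal to the columns of the upper half of $\Xi$. The result is a centered Gaussian matrix. As $R\le M/3$, the smallest singular value of $U'$ is therefore at least $\sqrt M/10$ with probability $1-o(1)$. The same holds for $V'$. Let $\pi$ be the law of $x'$ restricted to these two events.

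For every $x_1$ of rank at most $R$ and every $r>0$,
$$\pi\{\|x'-x_1\|\le r\}\le(Cr)^d .\tag{4}$$
To see this, condition on $\Xi$ and let $\Pi$ project onto $M-R$ directions orthogonal to the columns of $x_1$. The event forces $\|\Pi U'\|\le10r\sqrt{MR}$, which has Gaussian probability at most $(Cr)^{R(M-R)}$. Given $U'$, it also confines $V'$ to a ball of radius $10r\sqrt{MR}$, which has probability at most $(Cr)^{RM}$.

First let $0<\Delta\le1$, and put
$$F(y)=\int\mathbf 1\{\|x'-\hat x(y)\|<r\}\,\varphi_\Delta(y-Ax')\,\pi(dx').$$
Theorem 1, applied to linear forms, gives $\mathbb E\|y\|^2\le(2+o(1))L$. The ball $\|y\|^2\le16L$ has volume at most $C^L$. By the Markov and Cauchy–Schwarz inequalities,
$$\mathbb P\{\|x'-\hat x\|<r\}\le\tfrac18+o(1)+\Big(C^L\,\mathbb E\!\int F^2\Big)^{1/2},$$
and
$$\int F^2\le\iint_{\|x_1-x_2\|<2r}\varphi_{2\Delta}\big(A(x_1-x_2)\big)\,\pi(dx_1)\,\pi(dx_2).$$

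For (b), the double integral is at most $\Delta^{-L/2}(Cr)^d$ by (4). If $r$ is a small constant times $\Delta^{L/(2d)}$, the probability is at most $1/2$. Then $\mathrm{MSE}'\ge r^2/2$.

For (a), averaging over the Gaussian operator gives $\mathbb E\varphi_{2\Delta}(A(x_1-x_2))\le\|x_1-x_2\|^{-L}$. Summing (4) over dyadic shells yields $\mathbb E\int F^2\le C^dr^{d-L}$. The probability is then at most $1/2$ for $r=e^{-C/\varepsilon}$, uniformly in $\Delta\in(0,1]$. The estimator is continuous in $y$, so Fatou's lemma extends this bound to $\Delta=0$.

In both cases (2) completes the proof. ∎

## V. Conclusion

The algorithmic phase diagram of matrix compressed sensing depends on the rank well before the rank is extensive. Take $1/2<\alpha<1$, small noise and very sparse factors. For $R\le M^{1/2-\varepsilon}$, a polynomial-time algorithm has error close to zero. For $\sqrt M\ll R\ll M$, every low-degree estimator has error at least about $4\alpha(1-\alpha)$.

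The lower bounds concern polynomial estimators. They are evidence of hardness for all polynomial-time algorithms, not a proof of it, and we have not written Algorithm 1 as a polynomial. We also do not prove that an efficient algorithm attains the bound of Theorem 2, or that the whole easy phase of [1] is achievable below rank $\sqrt M$.

## Appendix A: Details for the cumulant calculation

We prove Lemma 1. Let $\kappa_j$ be the cumulants of $\mu_\rho$. The odd ones vanish, and $|\kappa_j|\le(Bj)^j$.

**Support.** Let $t_i$ and $o_s$ be the rows of $t$ and $O$. Since $\sum_s\langle t_i,o_s\rangle^2=\|t_i\|^2$,
$$\log\mathbb Ee^{\langle t,W\rangle}=\tfrac12\|t\|^2+\log\mathbb E_O\exp\sum_{i,s}\sum_{j\ge4}\frac{\kappa_j}{j!}\langle t_i,o_s\rangle^j.\tag{5}$$
The quartic term is proportional to $\kappa_4$. For $k\ge3$, consider the joint cumulant of $W_{i_1j_1},\dots,W_{i_kj_k}$, and let $\sigma$ be the partition into level sets of $i$. By (5), the cumulant vanishes unless all blocks of $\sigma$ are even and of size at least four. In particular $|\sigma|\le k/4$.

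By orthogonal invariance the cumulant equals $\sum_pa(\sigma,p)\,\delta_p(j)$, where $\delta_p(j)$ indicates that $j$ is constant on the pairs of $p$. The number $a(\sigma,p)$ is itself such a cumulant: choose $j$ with values in $\{1,\dots,k/2\}$ whose level sets are exactly the pairs of $p$.

**Order in $R$.** We claim that, for fixed $k$,
$$a(\sigma,p)=O(R^{1-k/2}),\qquad\text{and}\qquad a(\sigma,p)=O(R^{-k/2})\ \text{ if $(\sigma,p)$ is disconnected}.\tag{6}$$
By (5), $a(\sigma,p)$ is a fixed linear combination of joint cumulants of sums $\sum_sh_1(o_s),\dots,\sum_sh_m(o_s)$. The $h_b$ are monomials of even degree, with total degree $k$. Each uses the column indices of legs from a single block of $\sigma$.

The first $k/2$ columns of $O$ can be generated with rows $R^{-1/2}\Sigma^{-1/2}g_s$, where the $g_s$ are i.i.d. standard Gaussian and $\Sigma=R^{-1}\sum_sg_sg_s^\top$. Hence
$$\sum_sh_b(o_s)=R^{1-\deg h_b/2}F_b(\bar g).$$
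Here $\bar g$ lists the empirical means of all monomials of degree at most $k$ in $g_s$, and $F_b$ is a fixed function, analytic near $\mathbb E\bar g$. The value $F_b(\bar g)$ is always bounded by a power of $R$, and $\bar g-\mathbb E\bar g$ is $O(R^{-1/2})$ in every $L^p$. We may therefore replace $F_b$ by a Taylor polynomial, with an error smaller than any prescribed power of $1/R$.

It remains to bound joint cumulants of $m$ products of centered empirical means. By the Leonov–Shiryaev formula [22], such a cumulant is a sum, over partitions of the factors that connect the $m$ products, of products of the cumulants of the blocks. A block of $e$ factors contributes $O(R^{1-e})$. Form the bipartite multigraph whose vertices are the products and the blocks, and whose edges are the factors. It is connected, so the term is $O(R^{1-m})$. It is $O(R^{-m})$ if the graph has a cycle. Multiplying by $R^{m-k/2}$ proves the first part of (6).

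If $(\sigma,p)$ is disconnected, the column indices split into two nonempty groups, and each $h_b$ uses only one group. Call a coordinate of $\bar g$ *odd* if it changes sign when the second group is negated. This operation preserves each $F_b$. So every Taylor monomial has an even number of odd factors, and so does every block with nonzero cumulant.

If odd factors occur, they form a subgraph with all degrees even, and there is a cycle. If none occurs, we may set the odd coordinates to zero. Then $\Sigma$ is block diagonal, each $F_b$ depends only on its own group, and the joint cumulant vanishes by independence. This proves (6).

**Uniformity in $k$.** We use analyticity in $\nu=1/R$, in the spirit of [23]. For even $l\le k$, the Weingarten formula [24] reads
$$\mathbb E\prod_{a\le l}O_{s_aj_a}=\nu^{l/2}\sum_{p,p'}\delta_p(s)\,\delta_{p'}(j)\,[\mathcal G(\nu)^{-1}]_{pp'},\qquad\mathcal G(\nu)_{pp'}=\nu^{l/2-|p\vee p'|},$$
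where $p,p'$ range over pairings. It follows that
$$\mathbb E\prod_{a\le l}W_{i_aj_a}=\sum_{\tau,p,p'}\Big(\prod_{S\in\tau}\kappa_{|S|}\Big)\nu^{l/2-|\tau\vee p|}\,[\mathcal G(\nu)^{-1}]_{pp'}\,\delta_{p'}(j),$$
where $\tau$ ranges over partitions on whose blocks $i$ is constant. Odd moments vanish.

The matrix $\mathcal G$ has unit diagonal. For complex $|\nu|\le k^{-2}$, its absolute row sums are $\prod_{0\le a<l/2}(1+2a|\nu|)\le e^{1/4}$. So its inverse is analytic on this disc, with absolute row sums at most $2$. The moments, and hence $a(\sigma,p)$, extend to analytic functions on the disc that are bounded by $(Bk)^{Ck}$.

By (6), the extension of $a(\sigma,p)$ vanishes at $\nu=0$ to order at least $k/2-1$, or $k/2$ in the disconnected case. The Schwarz lemma now gives (6) with the constant $(Bk)^{Ck}$, for all $R\ge k^2$.

**Conclusion.** By Möbius inversion, the indicator that $i$ has level sets exactly $\sigma$ is a combination of the indicators that $i$ is constant on the blocks of coarser partitions, with coefficients at most $k!$. Coarsening preserves connectivity. There are at most $k^{2k}$ diagrams of order $k$, and normalizing each tensor multiplies its coefficient by at most $n^{k/8}R^{k/4}$. Lemma 1 follows from
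$$R^{-k/2}\,n^{k/8}R^{k/4}=\theta^{k/4},\qquad R\,\theta^{k/4}=\sqrt n\,\theta^{(k-4)/4}.\qquad∎$$

## Appendix B: Details for the spiked matrix

The following is a growing-rank form of standard facts [25].

**Lemma 5.** *Let $R=o(M)$, $\tau=\sqrt{(R+\log M)/M}$, $\lambda>0$ and $q=(1-1/\lambda)_+$. Let*
$$Y=\tilde U\big(\sqrt\lambda I+O_P(\tau)\big)\tilde V^\top+Z/\sqrt M,$$
*where the orthonormal frames $\tilde U,\tilde V$ are independent of the standard Gaussian matrix $Z$.*

*(a) If $\lambda>1$, the top $R$ singular vectors satisfy $\tilde U^\top\hat U=\sqrt q\,O+O_P(\sqrt\tau)$ and $\tilde V^\top\hat V=\sqrt q\,O+O_P(\sqrt\tau)$ for the same orthogonal matrix $O$.*

*(b) Uniformly over the other singular pairs $(\hat u,\hat v)$, or over all pairs if $\lambda\le1$, we have $\|\tilde U^\top\hat u\|+\|\tilde V^\top\hat v\|\to0$ in probability.*

*Proof.* Let $H$ and $H_0$ be the symmetric dilations of $Y$ and $Z/\sqrt M$. Put $E_\pm=\frac1{\sqrt2}\binom{\tilde U}{\pm\tilde V}$ and $E=(E_+,E_-)$. Let $g(z)\sim1/z$ be the Stieltjes transform of the semicircle law. Uniformly on compact subsets of $\mathbb C\setminus[-2,2]$,
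$$E^\top(z-H_0)^{-1}E=g(z)I+O_P(\tau).$$
Indeed, $\|H_0\|_{\rm op}\to2$, and the normalized trace of the resolvent is $g(z)+O_P(M^{-1/2})$. Given the singular values, a fixed quadratic form of the resolvent deviates from this trace by $t$ with probability $O(e^{-c'Mt^2})$, by concentration on the sphere. A union bound over a net of size $e^{O(R)}$ and a polynomial grid in $z$ gives the claim.

The resolvent identity now gives, away from the poles,
$$E^\top(z-H)^{-1}E=\mathrm{diag}\Big(\frac I{1/g(z)-\sqrt\lambda},\ \frac I{1/g(z)+\sqrt\lambda}\Big)+O_P(\tau).$$
The two scalar functions are Stieltjes transforms of probability measures. Their only possible atoms are at $\pm(\sqrt\lambda+1/\sqrt\lambda)$, with mass $q$.

For $\lambda>1$, integrate around the positive atom. The corresponding spectral projector $P$ satisfies $E^\top PE=\mathrm{diag}(qI,0)+O_P(\tau)$, so its rank is at least $R$. At most $R$ eigenvalues of $H$ exceed $\|H_0\|_{\rm op}$, so $P$ projects onto the columns of $\frac1{\sqrt2}\binom{\hat U}{\hat V}$. Multiplying this matrix by $E_\pm^\top$ gives $(\tilde U^\top\hat U\pm\tilde V^\top\hat V)/2$, and (a) follows.

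A unit eigenvector $w$ of $H$ with eigenvalue $s$ satisfies $\|E^\top w\|^2\le h\,\|\mathrm{Im}\,E^\top(s+ih-H)^{-1}E\|_{\rm op}$. Let $M\to\infty$ and then $h\to0$. The right side tends to zero uniformly on compact sets free of atoms, which proves (b). ∎

The observation $\sqrt{sN}x_0+Z$, divided by $\sqrt M$, has this form with $\lambda=2s$. By orthogonal invariance, the posterior mean is a linear combination of the matrices $\hat u_i\hat v_i^\top$. Hence
$$v(0,s)\ge1-\mathbb E\sum_i(\hat u_i^\top x_0\hat v_i)^2 .$$
The pairs in (a) contribute at most $q^2+o(1)$. The pairs in (b) contribute $o(1)$, because $\sum_i\|\tilde U^\top\hat u_i\|^2=R$. Conversely, the estimator $q\hat U\hat V^\top/\sqrt R$ has error $1-q^2+o(1)$. Thus $v(0,s)\to v_0(s)$.

## Appendix C: Details for the information increments

We show that the gap in (3) vanishes on average, following the concentration argument of [19]. Let $s$ range over a compact interval in $(0,\infty)$. All bounds are uniform in $l\le L$. Let $x^1,x^2$ be independent posterior samples, and put
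$$Q=\langle x_0,x^1\rangle,\qquad\mathcal L=Q+\frac{\langle Z,x^1\rangle}{2\sqrt{sN}},\qquad b=\frac{\|Z\|_{\rm op}}{\sqrt{2M}} .$$
With $\pi_0$ the law of $x_0$, define
$$F(s)=\frac1N\log\int e^{-\|y-Ax\|^2/(2\Delta)+sN\langle x_0,x\rangle+\sqrt{sN}\langle Z,x\rangle}\,\pi_0(dx)-b\sqrt s .$$

By invariance, the law of $F$ does not depend on $x_0$. Since $\mathbb E\|y-Ax^1\|^2=l\Delta$, the Gaussian Poincaré inequality in $(A,\xi,Z)$ gives $\mathrm{Var}\,F(s)=O(1/M)$. Write $\mathcal D=(x_0,A,\xi,Z)$. Because $|\langle Z,x^1\rangle|\le b\sqrt N$,
$$F'=\mathbb E[\mathcal L\mid\mathcal D]-\frac b{2\sqrt s},\qquad F''\ge N\,\mathrm{Var}(\mathcal L\mid\mathcal D).$$
The function $\mathbb EF'$ is bounded, so $\int\mathbb E\,\mathrm{Var}(\mathcal L\mid\mathcal D)\,ds=O(1/N)$. By convexity, $F'$ lies between its difference quotients of step $h$, so $\int\mathrm{Var}\,F'\,ds=O(h+1/(Mh^2))$. As $\mathrm{Var}\,b=O(1/M)$, we obtain $\int\mathrm{Var}\,\mathcal L\,ds\to0$.

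Gaussian integration by parts and the exchangeability of $x_0,x^1,x^2$ give
$$\mathrm{Cov}(Q,\mathcal L)=\mathrm{Var}\,Q-\tfrac12\mathrm{Var}\,\mathbb E[Q\mid\mathcal D]\ge\tfrac12\mathrm{Var}\,Q .$$
Hence $\mathrm{Var}\,Q\le4\,\mathrm{Var}\,\mathcal L$. The gap in (3) is bounded, so it suffices to show that it tends to zero along any sequence with $\mathrm{Var}\,Q\to0$. We may assume that $v(l,s)$ converges to some $v$.

Let $\bar x$ be the posterior mean. The Gram matrix of $x_0-\bar x$, $x^1-\bar x$ and $x^2-\bar x$ then tends to $vI$ in probability. Let $p$ be the predictive density of $y_{l+1}$, that is, the posterior average of $\varphi_\Delta(\cdot-\langle A_{l+1},x^1\rangle)$. Consider
$$\mathbb E\big[p(y_{l+1})-\varphi_{\Delta+v}(y_{l+1}-\langle A_{l+1},\bar x\rangle)\big]^2 .$$
Expand the square and average over $A_{l+1}$ and $\xi_{l+1}$. The result is the expectation of a bounded continuous function of that Gram matrix, which vanishes at $vI$. So it tends to zero.

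Since $p\le(2\pi\Delta)^{-1/2}$, Fatou's lemma gives $\liminf\mathbb E[-\log p(y_{l+1})]\ge\frac12\log(2\pi e(\Delta+v))$. Subtracting the entropy of the noise shows that (3) is asymptotically an equality. ∎

## Appendix D: Details for the analysis of the algorithm

We prove Theorem 4. Let $\lambda=2\alpha/(1+\Delta)$, and let $\tilde U,\tilde V$ be the polar factors of $U,V$.

**The matrix $Y$.** Put $v=\|x\|^2+\Delta$. Given $x$ and $y$, the $A_l$ are independent Gaussians with mean $y_lx/v$ and covariance $I-x\otimes x/v$. We can therefore write
$$\sqrt M\,Y=\big(\|y\|/v+O_P(1)\big)x+Z,$$
with $Z$ standard Gaussian and independent of $U,V$. Also $\|y\|=\sqrt{Lv}+O_P(1)$, and $U^\top U/M$ and $V^\top V/M$ equal $I+O_P(\tau)$. So Lemma 5 applies and provides an orthogonal matrix $O$.

**The singular vectors.** Given $U,V$, the law of $Y$ is invariant under left rotations that fix the columns of $U$. The polar factor of $(I-\tilde U\tilde U^\top)\hat UO^\top$ is thus a uniform frame orthogonal to $U$. Realize it as the polar factor of $(I-\tilde U\tilde U^\top)B$, with $B$ standard Gaussian and independent of $U$. Since $B^\top B/M=I+O_P(\tau)$ and $U^\top B/M=O_P(\tau)$,
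$$\sqrt M\,\hat UO^\top=\Omega_U+UE_1+BE_2,\qquad\Omega_U=\sqrt q\,U+\sqrt{1-q}\,B,\tag{7}$$
with $E_1,E_2=O_P(\sqrt\tau)$. The same holds for $\hat V$, with the same $O$ and a matrix $\Omega_V$.

**The projector $\hat\Pi$.** Let $z_i\in\mathbb R^{2R}$ be the rows of $(U,B)$. The covariance operator of $z_iz_i^\top$ has bounded norm. By the matrix Bernstein inequality, after truncating entries at $\log M$, its empirical version has error $O_P(R\log^3M/\sqrt M)$.

For a row $\omega$ of $\Omega_U$ and a symmetric matrix $S$,
$$\mathrm{Var}(\omega^\top S\omega)=2\|S\|^2+q^2\kappa_4\sum_sS_{ss}^2 .$$
Let $o_s$ be the rows of $O$, and let $\Pi$ project onto the span of the $o_so_s^\top$. By (7), the operator in step 2 is $2\,\mathrm{Id}+q^2\kappa_4\Pi$ up to an error that is polynomially small in $M$. Since $\kappa_4>0$, the Davis–Kahan theorem gives $\|\hat\Pi-\Pi\|_{\rm op}\le\delta:=M^{-c'}$ with probability $1-o(1)$, for some $c'=c'(\varepsilon)>0$.

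**The basis.** Condition on everything except the $\Gamma_j$. Let $P^\circ_{j,\pm}$ and $K^\circ_b$ be the matrices obtained with $\Pi$ in place of $\hat\Pi$. The matrix $\Pi\Gamma_j$ has eigenvectors $o_s$ and i.i.d. standard normal eigenvalues. With probability at least $1-R^2/M^3$, the $R$ sign patterns are distinct. Then $R$ of the $K_b^\circ$ are the matrices $o_so_s^\top$, and the others vanish.

For symmetric $S,S^\circ$ and $h>0$, expanding in the two eigenbases gives
$$\|\mathbf 1(S>0)-\mathbf 1(S^\circ>0)\|^2\le\#\{\text{eigenvalues of }S^\circ\text{ in }[-h,h]\}+\|S-S^\circ\|^2/h^2 .$$
We have $\mathbb E\|(\hat\Pi-\Pi)\Gamma_j\|^2\le2R\delta^2$. Taking $h=\delta^{2/3}$ yields $\mathbb E\|P_{j,+}-P^\circ_{j,+}\|^2\le3R\delta^{2/3}$.

Now telescope the products. Summing over the sign of any other factor preserves the squared norm, so
$$\sum_b\|K_b-K_b^\circ\|^2\le2J\sum_j\|P_{j,+}-P^\circ_{j,+}\|^2=o_P(R).$$
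If step 4 keeps a pattern with $K_b^\circ=0$ in place of one with $K_b^\circ\ne0$, their two errors add up to at least one. So this happens $o_P(R)$ times. For a correct pattern, the top singular vector is within $C\|K_b-K_b^\circ\|$ of $\pm o_s$. Hence $\|\hat O-O^\top S\|^2=o_P(R)$ for a signed permutation matrix $S$.

**The error.** By (7), $\|\sqrt M\hat U\hat O-\Omega_US\|=o_P(\sqrt{MR})$, and likewise for $V$. The function $f_\rho$ is odd and Lipschitz, being a linear function times a logistic function of $\omega^2$. The entries of $f_\rho(\Omega_U)$ are i.i.d., centered and subgaussian, so
$$f_\rho(\Omega_U)^\top f_\rho(\Omega_U)/M=m_\rho I+o_P(1),\qquad f_\rho(\Omega_U)^\top U/M=m_\rho I+o_P(1).$$
In particular $\|f_\rho(\Omega_U)\|_{\rm op}\le2\sqrt M$ with high probability, and clipping cannot increase the distance to $f_\rho(\Omega_U)S$. It follows that
$$\|\check U\check V^\top-f_\rho(\Omega_U)f_\rho(\Omega_V)^\top\|=o_P(M\sqrt R),$$
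and so $\|\hat x-x\|^2\to m_\rho^2-2m_\rho^2+1$ in probability. The output has norm at most $4$ and $\mathbb E\|x\|^4$ is bounded, so the mean converges as well.

Finally, $1-m_\rho$ is at most the risk of the scalar estimator $q^{-1/2}\,\omega\,\mathbf 1\{|\omega|>\rho^{-1/4}\}$, which is $O(\sqrt\rho)$ for fixed $q$. ∎
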